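\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sig}{\mathfrak s}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\DD}{\mathcal D}

\title{Minimal Number of Memory States for Singular-Stopping Control Driven by Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states a Markov decision process must devote to the memory of a Hawkes process in order to reproduce, within $\varepsilon$, the values of all singular-stopping problems with rewards and jump costs in $[0,1]$. The horizon is finite, the kernel is a positive combination of $n$ distinct exponentials, the initial memory ranges over a cube, and the time step is at most $\varepsilon^2$. Up to logarithmic factors, the answer is $\varepsilon^{-n}$ for arbitrary chains, $\varepsilon^{-(n+1)}$ for time-homogeneous chains, and $\varepsilon^{-2n}$ for the product-splitting rule of Agostino and Mastrolia, even on non-uniform grids. When the error is averaged over the initial memory, all three exponents are halved, although the rewards are only measurable. For the upper bounds, we show that observing the rounding noise is worth no more, to second order, than learning a small random shift of the initial memory. For the lower bounds, we combine insurance problems with a limit on how well a finite chain can keep time. We apply the results to an Ornstein--Uhlenbeck model of investment under cyber risk.
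\end{abstract}

\section{Introduction}
\subsection{The Size of a Cyber Risk Model as a Motivating Question}

A manager who may inject capital into a power plant, or abandon it, has to allow for the clustering of cyberattacks. Agostino and Mastrolia \cite{AM} describe this situation by a singular-stopping problem driven by a Hawkes process whose kernel is a sum of $n$ exponentials. Past attacks then act through a memory vector in $\R_+^n$. To obtain a Markov decision process (MDP), they send this vector at each step to a random corner of its grid cell, with product weights that preserve its mean. This \emph{product-splitting rule} does not involve the rewards, so one finite model of the attacks can serve many problems. The size of each MDP is proportional to the number of states of that model. How small can this number be, and does product splitting achieve the minimum?

If only the law of the attacks matters, $O(\log^n(1/\varepsilon))$ states give accuracy $\varepsilon$ in total variation (Remark \ref{rem:law}). Control is more demanding. The controller of the MDP observes the rounded memory, whose noise drives the attack rate, and can exploit information that does not exist in the Hawkes model. To prevent this, the chain must imitate the deterministic decay of the memory between attacks. A time-homogeneous chain with a small time step needs many states to do so.

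\subsection{State of the art and main contributions}

The Markov chain approximation method is presented in \cite{KD}, and \cite{AM} studies its convergence for Hawkes-driven problems, without a rate. The reduction of general kernels to sums of exponentials is treated in \cite{KT,BMY}, and the restriction of decisions to a time grid in \cite{LWX}. In these three works the memory remains continuous. A finite-difference scheme for dividends and capital injections is used in \cite{ACL}. To our knowledge, the minimal number of memory states has not been studied.

Three results outside the Hawkes literature are close to ours. Saldi, Y\"uksel and Linder \cite{SYL} obtain the rate $k^{-1/n}$ for $k$-point quantizations of Lipschitz MDPs in dimension $n$, and show by an example that this order is optimal. Our exponent $n$ is of the same kind. Lin and Tadmor \cite{LT} prove that semiconcavity doubles the order of convergence in $L^1$ for Hamilton--Jacobi equations with strictly convex Hamiltonians. We obtain such a doubling by a probabilistic argument that allows singular control, stopping, degenerate controlled volatility and Borel rewards. Finally, Aldous and Shepp \cite{AS} show that the absorption time of a continuous-time chain with $k$ transient states has coefficient of variation at least $k^{-1/2}$. We need a version in probability, which we derive from the loop-erasure decomposition used in \cite{NPZ}.

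We make three contributions, for positive weights, distinct decay rates and bounded rewards.
\begin{enumerate}
\item We determine the least number of memory states that gives error $\varepsilon$ for all problems, with a time step at most $\varepsilon^2$ (Theorem \ref{thm:main}). Up to logarithmic factors it is as follows, the error being measured over a cube of initial memories.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & all chains & time-homogeneous chains & product splitting\\ \hline
uniform error & $\varepsilon^{-n}$ & $\varepsilon^{-(n+1)}$ & $\varepsilon^{-2n}$\\
mean error & $\varepsilon^{-n/2}$ & $\varepsilon^{-(n+1)/2}$ & $\varepsilon^{-n}$
\end{tabular}
\end{center}
Thus product splitting has the optimal exponent among time-homogeneous chains if and only if $n=1$.
\item We bound the value of mean-preserving rounding noise by a second difference of the true value function in the initial memory (Theorem \ref{thm:noise}). All six upper bounds come from this inequality.
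\item We construct chains that attain the exponents, and we transfer their near-optimal controls to the Hawkes model with a loss of the same order (Lemma \ref{lem:construct} and Corollary \ref{cor:policy}).
\end{enumerate}
Only the memory is discretized here. The project value and the attack times remain continuous, so the states used to discretize the project value are not counted.

Section \ref{sec:model} sets up the control problems and proves a stability estimate. Section \ref{sec:chains} defines the chains and gives the upper bounds. Section \ref{sec:size} contains the lower bounds and the main theorem. Section \ref{sec:app} returns to the power plant.

\section{The continuous time model}\label{sec:model}
\subsection{Notations and Hawkes memory}

Fix a horizon $T>0$ and a mark law $\mathrm m$ on $\R_+$. The attacks $(T_i,z_i)$ form a marked point process $N(dt,dz)$ with counting process $N_t$.

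\paragraph{Assumption (H).} The baseline $\lambda_\infty>0$ is constant, the weights $d_1,\dots,d_n$ are positive, the rates $q_1,\dots,q_n$ are positive and distinct, and $\varrho:\R_+\to\R_+$ is bounded and Borel.

\medskip
This assumption holds throughout, and no stability condition is needed. Unless stated otherwise, constants $c,C>0$ depend only on these data and on $T$, and may change from line to line. Write $q=\mathrm{diag}(q_j)$, $d=(d_j)$, $g_t=e^{-qt}d$ and $\one=(1,\dots,1)$. For an initial memory $y\in\R_+^n$, the memory and the Hawkes intensity are the following functionals of the attacks:
\[
\varsigma^y_t=e^{-qt}y+\sum_{T_i\le t}\varrho(z_i)e^{-q(t-T_i)}\one,\qquad
\lambda^y_t=\lambda_\infty+d\cdot\varsigma^y_{t-}.
\]
Along any path of attacks,
\begin{equation}\label{eq:shift}
\lambda_t^{y+\eta}=\lambda^y_t+g_t\cdot\eta .
\end{equation}
Up to the first attack, $\lambda^y_t$ equals $\psi_y(t):=\lambda_\infty+g_t\cdot y$. We measure errors over $Y=[1,2]^n$. Another nondegenerate compact cube in $(0,\infty)^n$ would only change the constants.

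The next definition covers both the Hawkes process and its approximations. Fix a time step $\Delta\in(0,1]$, call $\Delta,2\Delta,\dots$ the \emph{ticks}, and put $\underline t=\Delta\lfloor t/\Delta\rfloor$. The \emph{updates} take place at time $0$, at the ticks and at the attacks.

\begin{definition}[Environment]
An environment is a pair $(\sig,\ell)$. At each update, a signal in a finite set is drawn from the kernel $\sig$. This kernel is a Borel function of the history of attacks and signals, including the current time and mark. The attacks have compensator $\ell_t\,dt\,\mathrm m(dz)$, where $\ell\ge0$ is a predictable functional of the history and $\ell_t/(1+N_{t-})$ is bounded.
\end{definition}

We add an independent Brownian motion $W$ and, for randomization, a sequence of independent uniform variables known at time $0$. The controller observes these, the attacks and the signals. Let $\Q$ be the law of $(\sig,1)$, and augment the filtration under $\Q$. We use two classical facts \cite{Br,Ja}. First, the law $\PP^\ell$ of $(\sig,\ell)$ is unique, and its density process with respect to $\Q$ is
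\begin{equation}\label{eq:density}
Z^\ell_t=\exp\Big(t-\int_0^t\ell_s\,ds\Big)\prod_{T_i\le t}\ell_{T_i}.
\end{equation}
Second, the intensity of $N$ in its own filtration is the predictable projection of $\ell$.

\subsection{Singular-stopping control problems}

A control consists of a predictable process $\nu$ with values in a compact metric space, an adapted nondecreasing left-continuous process $\xi$ with $\xi_0=0$, and a stopping time $\tau\le T$. The real-valued project value solves
\[
dX_t=\mu(t,X_t,\nu_t)\,dt+\sigma(t,X_t,\nu_t)\,dW_t+d\xi_t+\int\chi(t,X_{t-},z,\nu_t)\,N(dt,dz),\qquad X_0=x,
\]
and the payoff is
\[
\E\Big[F(\tau,X_\tau)-\int_0^\tau K(t,X_t,\nu_t)\,dt-\int_{[0,\tau)}\phi(t)\,d\xi_t-\int_{(0,\tau]\times\R_+}\kappa(t,X_{t-},z,\nu_t)\,N(dt,dz)\Big].
\]

\begin{definition}[Problem]\label{def:problem}
A problem is a choice of $x$, of the action space and of Borel data as above. The functions $\mu,\sigma,\chi$ are Lipschitz and of linear growth in $x$, uniformly in the other variables, and
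\[
0\le F\le1,\qquad 0\le\kappa\le1,\qquad K\ge0,\qquad\phi\ge0 .
\]
The supremum of the payoff in an environment is denoted by $v(\sig,\ell)\in[0,1]$. The Hawkes value $V(y)$ corresponds to $\ell=\lambda^y$ and constant signals.
\end{definition}

This is the problem of \cite{AM}, with bounded rather than polynomial rewards, and with more general dependence of the data on time and on $\nu$. Discounting and the terminal reward are absorbed in the time dependence. Our constants never depend on the problem.

Signals that do not affect the intensity are useless:
\begin{equation}\label{eq:useless}
v(\sig,\lambda^y)=V(y)\quad\text{for every }\sig .
\end{equation}
Indeed, the density \eqref{eq:density} then depends only on the attacks. Given all the attacks, the signals are therefore drawn successively from $\sig$, and the controller can simulate them with the uniform variables.

\subsection{Stability with respect to the intensity}

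The next lemma is a form of the classical coupling up to the first unmatched attack (compare \cite[Lemma 2.3]{LWX}). By stopping when the coupling fails, we avoid any bound on the injections. We write $\|\PP-\PP'\|=\sup_B|\PP(B)-\PP'(B)|$.

\begin{lemma}\label{lem:compare}
Consider environments $(\sig,\ell)$ and $(\sig,\ell')$, and put $r=\E^\ell[1\wedge\int_0^T|\ell_t-\ell_t'|\,dt]$. Then $\|\PP^\ell-\PP^{\ell'}\|\le2r$. Any control in either environment can be used in the other, with an earlier stopping time, at a loss of at most $4r$. In particular, $|v(\sig,\ell)-v(\sig,\ell')|\le4r$.
\end{lemma}

\begin{proof}
Define
\[
A_t=\exp\Big(-\int_0^t(\ell_s'-\ell_s)^+ds\Big)\prod_{T_i\le t}\Big(1\wedge\frac{\ell'_{T_i}}{\ell_{T_i}}\Big),
\]
with $0/0=1$, and define $A'$ symmetrically. Both processes are nonincreasing with values in $[0,1]$, and $Z^\ell A=Z^{\ell'}A'$. Hence
\[
\alpha:=\E^\ell[1-A_T]=\E^{\ell'}[1-A_T']\ge\|\PP^\ell-\PP^{\ell'}\|.
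\]
We have $1-A_t\le\int_0^t(\ell'-\ell)^+ds+\int_0^t(1-\ell'/\ell)^+dN$. Under $\PP^\ell$, the right side has compensator $D_t=\int_0^t|\ell-\ell'|\,ds$. Stopping when $D$ reaches $1$ gives $\alpha\le\PP^\ell(D_T\ge1)+r\le2r$.

Take a control $(\nu,\xi,\tau)$ in $(\sig,\ell)$, and let $\Gamma(dt)$ be the nonnegative random measure of its costs. With a fresh uniform variable $U$, set $\theta=\inf\{t:A'_t\le U\}$ and use $(\nu,\xi,\tau\wedge\theta)$ in $(\sig,\ell')$. The expected cost paid strictly before $\theta$ is
\[
\E^\Q\int Z_t^{\ell'}A_t'\,\Gamma(dt)\le\E^\Q\int Z^\ell_t\,\Gamma(dt),
\]
and the right side is the original expected cost. At time $\theta$ at most one attack cost is paid, and $\PP^{\ell'}(\theta\le T)=\alpha$. The expected reward is at least
\[
\E^{\ell'}[A'_\tau F(\tau,X_\tau)]=\E^\ell[A_\tau F(\tau,X_\tau)]\ge\E^\ell[F(\tau,X_\tau)]-\alpha .
\]
The loss is therefore at most $2\alpha$. Since $\alpha$ is symmetric in $\ell$ and $\ell'$, the same holds in the other direction.
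\end{proof}

Together with \eqref{eq:shift}, the lemma gives
\begin{equation}\label{eq:lip}
|V(y)-V(y')|\le C|y-y'|,\qquad y,y'\in\R_+^n .
\end{equation}

\section{Finite Markov Chain Models of the Memory}\label{sec:chains}
\subsection{Memory chains and their errors}

\begin{definition}[Memory chain]
A memory chain with step $\Delta$ consists of a finite set $E$, initial laws $(\pi_y)_{y\in Y}$ on $E$, a bounded attack rate $a(t,s)\ge0$, a transition matrix for each tick, and a transition matrix for each attack $(t,z)$, all Borel. It is homogeneous if the rate and the matrices do not depend on time.
\end{definition}

Started from $\pi_y$, the chain $S$ defines an environment whose signal is its current state and whose intensity is $\hat\lambda_t=a(t,S_{t-})$. Let $\hat V(y)$ be the corresponding value. The uniform and mean errors of the chain are
\[
\Err_\infty=\sup_{\text{problems}}\ \sup_{y\in Y}|\hat V(y)-V(y)|,\qquad
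\Err_1=\sup_{\text{problems}}\int_Y|\hat V(y)-V(y)|\,dy .
\]

To \emph{split} a number on a grid is to send it to one of its two neighbouring grid points, with the probabilities that preserve its mean. Numbers above the grid are sent to its largest point.

\begin{definition}[Splitting chain]
Let $E=G_1\times\dots\times G_n$, where the $G_j\subset\R_+$ are finite grids containing $0$, and let $a(s)=\lambda_\infty+d\cdot s$. At each update, the new state is obtained by splitting independently the coordinates of a target. The target is $y$ at time $0$, $e^{-q\Delta}S_{t-}$ at a tick, and $S_{t-}+\varrho(z)\one$ at an attack with mark $z$.
\end{definition}

This homogeneous chain is the projection rule of \cite[Section 3.1]{AM}, with a constant time step and attacks in continuous time.

\begin{remark}[Approximation in law]\label{rem:law}
In the cluster representation \cite{HO}, an attack with mark $z$ has a Poisson number of children of type $j$, with mean $\varrho(z)d_j/q_j$ and exponential delays of rate $q_j$. The initial memory contributes children in the same way, with mean $y_jd_j/q_j$. The numbers $s_j$ of pending children form a homogeneous chain with attack rate $\lambda_\infty+\sum_jq_js_j$, whose attacks have exactly the Hawkes law. Comparison with a Yule process shows that $N_T$ has a geometric tail. Hence so does the total number of children assigned by time $T$. Truncating each $s_j$ at $C\log(1/\varepsilon)$ thus gives the law of the attacks within $\varepsilon$ in total variation, with $O(\log^n(1/\varepsilon))$ states.
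\end{remark}

\subsection{The value of rounding noise}

A \emph{noise} for $\sig$ is an adapted $\R^n$-valued functional $R$ of the history, with $R_{0-}=0$, which changes only at updates, by increments that have mean zero under the kernel $\sig$. For $\delta>0$, let $\eta_1,\dots,\eta_{2n}$ be the coordinate vectors multiplied by $\pm2n\delta$, and set
\[
\DD_\delta V(y)=\frac1{2n}\sum_{i=1}^{2n}V(y+\eta_i)-V(y).
\]

\begin{theorem}[Rounding noise and initial memory]\label{thm:noise}
There is $\delta_0>0$ such that, for every problem, every $y\in Y$, every $\sig$ and every noise with $|R|\le\delta\le\delta_0$,
\[
-C\delta^2\le v(\sig,\lambda^y+g\cdot R_-)-V(y)\le\DD_\delta V(y)+C\delta^2 .
\]
\end{theorem}

The idea is to read $R$ as a running estimate of an unknown shift $\eta_i$ of the initial memory, and then to reveal the shift. Reading a martingale as a posterior goes back to the splitting lemma of \cite{AuM}, and revealing the shift is an information relaxation \cite{BSS}. Here the attacks also carry information on the shift, so the posterior needs a correction.

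\begin{proof}
Put $\ell=\lambda^y+g\cdot R_-$ and $\PP=\PP^\ell$. For small $\delta_0$ we have $\ell\ge\lambda_\infty/2$ and $y+\eta_i\in\R^n_+$.

\smallskip\noindent\textbf{Step 1: posterior weights.} The weights $b^i=\frac1{2n}\big(1+\frac{\eta_i\cdot R}{4n\delta^2}\big)$ satisfy
\[
b^i\ge\frac1{4n},\qquad\sum_ib^i=1,\qquad\sum_ib^i\eta_i=R .
\]
Let $H^i_t=b^i_{t-}\,g_t\cdot(\eta_i-R_{t-})/\ell_t$. Then $\sum_iH^i=0$ and $|H^i|\le C\delta/\ell$. Let $\vartheta$ be the first time at which one of the martingales $\int H^i(dN-\ell\,dt)$ has modulus at least $1/(16n)$. Denote by $I^i$ these martingales stopped at $\vartheta$. Their predictable brackets are at most $C\delta^2$, so Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\Big[\sup_{t\le T}|I^i_t|^2\Big]\le C\delta^2,\qquad\PP(\vartheta\le T)\le C\delta^2 .
\end{equation}
Their jumps are at most $C\delta$, so $|I^i|\le1/(8n)$ for small $\delta_0$. The processes $p^i=b^i+I^i$ therefore satisfy $p^i\ge1/(8n)$, $\sum_ip^i=1$ and $p^i_{0-}=1/(2n)$.

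\smallskip\noindent\textbf{Step 2: the upper bound.} Define
\[
\ell^i_t=\ell_t\big(1+\one_{\{t\le\vartheta\}}H^i_t/p^i_{t-}\big),
\]
which lies in $[\ell_t/2,2\ell_t]$ for small $\delta_0$. Between updates, $d\log p^i=-(\ell^i-\ell)\,dt$. At an attack, before the signal is drawn, $p^i$ is multiplied by $\ell^i/\ell$. Each signal then multiplies $p^i$ by a positive factor which has mean one under $\sig$, because $R$ is a noise. Let $\sig^i$ be the kernel $\sig$ weighted by these factors. By \eqref{eq:density}, the law $\PP^i$ of $(\sig^i,\ell^i)$ has density $2np^i_T\le2n$ with respect to $\PP$. Hence $\PP=\frac1{2n}\sum_i\PP^i$, and
\[
v(\sig,\ell)\le\frac1{2n}\sum_iv(\sig^i,\ell^i).
\]
For $t\le\vartheta$, identity \eqref{eq:shift} gives
\[
|\ell^i_t-\lambda_t^{y+\eta_i}|=\Big|\frac{b^i_{t-}}{p^i_{t-}}-1\Big|\,|g_t\cdot(\eta_i-R_{t-})|\le C\delta|I^i_{t-}| .
\]
By \eqref{eq:doob}, $\E^i[1\wedge\int_0^T|\ell^i-\lambda^{y+\eta_i}|\,dt]\le C\delta^2$. Lemma \ref{lem:compare} and \eqref{eq:useless} now yield $v(\sig^i,\ell^i)\le V(y+\eta_i)+C\delta^2$.

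\smallskip\noindent\textbf{Step 3: the lower bound.} Let $\PP'$ be the law of $(\sig,\lambda^y)$. Then $\|\PP-\PP'\|\le C\delta$ by Lemma \ref{lem:compare}. Under $\PP'$, the variable $R_{t-}$ has mean zero given all the attacks. For any vector function $f$ of the attacks with $|f|\le1$, it follows that
\[
|\E[f\cdot R_{t-}]|\le2\delta\|\PP-\PP'\|\le C\delta^2 .
\]
The predictable projection $\bar R$ of $R_-$ on the filtration of the attacks, under $\PP$, thus satisfies $\E|\bar R_t|\le C\delta^2$. A controller who ignores the signals faces the intensity $\lambda^y+g\cdot\bar R$. By Lemma \ref{lem:compare}, the value for this controller is at least $V(y)-C\delta^2$.
\end{proof}

\subsection{Three discretizations of the memory}

Consider a chain whose state $s$ carries a \emph{reading} $w(\underline t,s)\in\R^n_+$, with $a(t,s)=\lambda_\infty+d\cdot w(\underline t,s)$. Put $w_t=w(\underline t,S_t)$. As before, the target of an update is $y$ at time $0$, $e^{-q\Delta}w_{t-}$ at a tick, and $w_{t-}+\varrho(z)\one$ at an attack. Let $\zeta_t$ be the new reading minus the target, and let $L=\log(1/\delta)$.

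\paragraph{Condition $(\mathbf U_\delta)$.} Whenever the target lies in $B=[1/C_0,C_0L]^n$, the error $\zeta$ has conditional mean zero and $|\zeta|\le c_0\delta/L$. If moreover the update is a tick, the conditional mean of $|\zeta|^2$ is at most $c_0\delta^2\Delta/L$.

\begin{proposition}\label{prop:upper}
The constants $c_0,C_0$ can be chosen so that, for small $\delta$, every chain satisfying $(\mathbf U_\delta)$ obeys
\begin{equation}\label{eq:sandwich}
-C(\delta^2+\Delta)\le\hat V(y)-V(y)\le\DD_\delta V(y)+C(\delta^2+\Delta)
\end{equation}
for all problems and all $y\in Y$. Consequently, $\Err_\infty\le C(\delta+\Delta)$ and $\Err_1\le C(\delta^2+\Delta)$.
\end{proposition}

\begin{proof}
Let $\tilde R_t=\sum_{u\le t}e^{q\underline u}\zeta_u$, where the sum runs over updates. By induction,
\begin{equation}\label{eq:reading}
w_t=e^{-q\underline t}\Big(y+\sum_{T_i\le t}\varrho(z_i)e^{q\underline{T_i}}\one+\tilde R_t\Big).
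\end{equation}
Let $\vartheta$ be the first update at which $|\tilde R|>\delta/2$ or $N\ge C_1L$, and let $R$ be $\tilde R$ stopped at $\vartheta$.

Up to $\vartheta$ we have $\hat\lambda_t\le C(1+N_{t-})$, with $C$ independent of $C_1$. Comparison with a Yule process shows that $N_{T\wedge\vartheta}$ has a geometric tail. Fix $C_1$ so that $N_{T\wedge\vartheta}\ge C_1L$ has probability at most $\delta^2$. By \eqref{eq:reading}, we can then fix $C_0$ so that all targets up to and including time $\vartheta$ lie in $B$. Hence $R$ is a noise, and $|R|\le\delta$ if $c_0$ is small.

Along the updates, each coordinate of $R$ is a martingale. Its increments are bounded by $\beta=Cc_0\delta/L$, and the sum of its conditional variances is at most
\[
C\,\frac T\Delta\,\frac{c_0\delta^2\Delta}L+(C_1L+2)\beta^2\le\frac{Cc_0\delta^2}L=:\Sigma .
\]
By Freedman's inequality \cite{Fr}, such a martingale exceeds $x$ at some step with probability at most $\exp(-x^2/(2\Sigma+2\beta x))$. For $x=\delta/(2\sqrt n)$ and small $c_0$, this is at most $\delta^2$. So $\{\vartheta\le T\}$ has probability at most $C\delta^2$. Outside this event, \eqref{eq:reading} gives
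\[
|\hat\lambda_t-\lambda^y_t-g_t\cdot R_{t-}|\le C\Delta(1+N_{T\wedge\vartheta})\quad\text{for almost every }t .
\]
Lemma \ref{lem:compare}, with $r\le C(\delta^2+\Delta)$, and Theorem \ref{thm:noise} prove \eqref{eq:sandwich}.

The two sides of \eqref{eq:sandwich} imply $|\hat V-V|\le\DD_\delta V+C(\delta^2+\Delta)$. The uniform bound follows from \eqref{eq:lip}. For a Lipschitz function $f$ of one variable,
\[
\int_1^2\big[f(x+u)+f(x-u)-2f(x)\big]dx=\Big(\int_{2-u}^2-\int_{1-u}^1\Big)\big[f(x+u)-f(x)\big]dx\le2\,\mathrm{Lip}(f)\,u^2 .
\]
Applying this in each coordinate with $u=2n\delta$ gives $\int_Y\DD_\delta V\le C\delta^2$, and the mean bound follows.
\end{proof}

\begin{lemma}\label{lem:construct}
For small $\delta$ and $\Delta\le\delta^{3/2}$, Condition $(\mathbf U_\delta)$ is satisfied by
\begin{enumerate}
\item a chain with at most $L^C\delta^{-n}$ states;
\item a homogeneous chain with at most $L^C\delta^{-(n+1)}$ states;
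\item every splitting chain on uniform grids of mesh $h\le c\delta^2/L^2$ that cover $[0,C_0L]$, and hence by one with at most $L^C\delta^{-2n}$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two constructions $h=\delta/L^3$, and the state is left unchanged when the target is outside $B$.

1. We let the grid move with the decay. Take $E=(h\mathbb Z\cap[0,L^2])^n$ and $w(\underline t,s)=e^{-q\underline t}s$. At ticks the state does not move, so $\zeta=0$. At other updates, multiply the target by $e^{q\underline t}$ and split each coordinate. Then $\zeta$ is centred and $|\zeta|\le\sqrt n\,h$.

2. We let all coordinates share one clock. Put
\[
\bar\Delta=\max(\Delta,h^2),\qquad\alpha_j=1-\frac{\bar\Delta}\Delta\big(1-e^{-q_j\Delta}\big).
\]
Then $\bar\Delta\le h$ and $c\bar\Delta\le1-\alpha_j\le C\bar\Delta$. Give $(k,i_2,\dots,i_n)\in\mathbb Z^n$ the reading
\[
\big(\alpha_1^k,\ \alpha_2^ke^{hi_2},\ \dots,\ \alpha_n^ke^{hi_n}\big),
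\]
and keep the states whose reading lies in $[1/L,L^2]^n$. There are at most $(C\log L)^n\bar\Delta^{-1}h^{1-n}\le L^C\delta^{-(n+1)}$ of them.

At a tick, increase $k$ by one with probability $\Delta/\bar\Delta$. On average this multiplies coordinate $j$ by exactly $e^{-q_j\Delta}$. If $\bar\Delta=\Delta$, then $\zeta=0$. Otherwise $|\zeta|\le Ch^2L$, and the mean of $|\zeta|^2$ is at most $(\Delta/h^2)(Ch^2L)^2\le C\delta^2\Delta/L^4$.

At other updates, choose $k$ by splitting the first coordinate of the target. Given $k$, choose each $i_j$ by splitting coordinate $j$. Then $\zeta$ is centred and $|\zeta|\le ChL=C\delta/L^2$. For small $\delta$ and a target in $B$, all the states required have been kept.

3. We have $|\zeta|\le\sqrt n\,h$. The variance of a splitting is at most $h$ times the distance from the target to the grid. At a tick this distance is at most $C\Delta L$, because the previous state is a grid point. So the mean of $|\zeta|^2$ is at most $Ch\Delta L$.
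\end{proof}

\begin{corollary}[Transfer of controls]\label{cor:policy}
In Proposition \ref{prop:upper}, take a $\delta^2$-optimal control for $\hat V(y)$. Use it in the Hawkes model, updating the chain with the true attacks. With a suitable earlier stopping time, its payoff is at least $V(y)-\DD_{2\delta}V(y)-C(\delta^2+\Delta)$.
\end{corollary}

\begin{proof}
Take $R$ from the proof of Proposition \ref{prop:upper}. For $k=0,1,2$, consider the environment with the transitions of the chain and intensity $\ell^k=\lambda^y+k\,g\cdot R_-$. Denote its law, density and payoff by $\PP^k$, $Z^k$ and $J^k$. By \eqref{eq:density}, the mixture $\frac12(\PP^0+\PP^2)$ is the environment with intensity
\[
\ell^1+g\cdot R_-\,\frac{Z^2_--Z^0_-}{Z^2_-+Z^0_-}.
\]
Under the mixture, the last term has mean modulus at most $C\delta\|\PP^2-\PP^0\|\le C\delta^2$. Apply Lemma \ref{lem:compare} from the chain to $\ell^1$, and then from $\ell^1$ to the mixture. By \eqref{eq:sandwich}, the stopped control satisfies $\frac12(J^0+J^2)\ge V(y)-C(\delta^2+\Delta)$. Theorem \ref{thm:noise}, applied to $2R$, gives $J^2\le V(y)+\DD_{2\delta}V(y)+C\delta^2$. The bound on $J^0$ follows.
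\end{proof}

\section{Minimal size of the discrete time model}\label{sec:size}

The lower bounds are proved in two stages. We first show that an accurate chain must follow the curves $\psi_y$ when no attack occurs. We then count the states needed to do so.

\subsection{From value functions to the decay of the memory}

The \emph{silent chain} $S^\circ$ is the chain that makes only the tick transitions. Starting it from $\pi_y$, set
\[
\mathfrak d(y)=\E\Big[1\wedge\int_0^T|a(t,S_t^\circ)-\psi_y(t)|\,dt\Big].
\]
Let $M=2(\lambda_\infty+2\sum_jd_j)$, so that $\lambda_\infty\le\psi_y\le M/2$ for $y\in Y$.

\begin{lemma}[Insurance of the first attack]\label{lem:test}
Every memory chain satisfies
\[
\sup_Y\mathfrak d\le C\,\Err_\infty,\qquad\int_Y\mathfrak d(y)\,dy\le C\sqrt{\Err_1}.
\]
\end{lemma}

\begin{proof}
Call $f(t,\ell)=\min_\nu\{k_0(t,\nu)+k_1(t,\nu)\ell\}$ a \emph{test} if $k_0,k_1\ge0$ are continuous. Put $C_f=1+T\|k_0\|_\infty+\|k_1\|_\infty$, and consider the problem
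\[
X=N+\xi,\qquad F=\one_{\{t=T\}},\qquad\phi=1,\qquad K=\frac{k_0}{C_f}\one_{\{x<1\}},\qquad\kappa=\frac{k_1}{C_f}\one_{\{x<1\}} .
\]
The running and attack costs total at most $1$. A path with $\tau<T$ or $\xi_T\ge1$ earns at most $0$, while injections totalling less than $1$ do not reduce these costs. So it is optimal to take $\tau=T$ and $\xi=0$, and to minimize over $\nu$ pointwise. In any environment the value is $1-\mathcal I(f)/C_f$, where
\[
\mathcal I(f)=\E\int_0^{T\wedge T_1}f(t,\ell_t)\,dt .
\]
Write $\hat{\mathcal I}_y$ and $\mathcal I_y$ for this linear functional in the chain and in the Hawkes model. For each test, $\hat{\mathcal I}_y(f)-\mathcal I_y(f)$ is bounded by $C_f\Err_\infty$ on $Y$, and by $C_f\Err_1$ in $L^1(Y)$. Moreover $\mathcal I_y(f)=0$ for every function $f$ that vanishes on the curve $\ell=\psi_y(t)$.

The function $\ell+\psi_y$ is a test. So is $\min(\ell,\psi_y)$, which describes the option to insure at the premium $\psi_y$. Since $|\ell-\psi_y|=\ell+\psi_y-2\min(\ell,\psi_y)$, we obtain
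\begin{equation}\label{eq:test1}
\hat{\mathcal I}_y(|\ell-\psi_y|)\le C\,\Err_\infty .
\end{equation}

For the mean error, the tests must not depend on $y$. Take $f_*(\ell)=\min_{0\le\nu\le M}\{\nu^2/2+(M-\nu)\ell\}$ and
\[
f_y=(M-\psi_y)\ell+\frac{\psi_y^2}2-f_*(\ell)=\max_{0\le\nu\le M}\Big\{(\nu-\psi_y)(\ell-\psi_y)-\frac{(\nu-\psi_y)^2}2\Big\}.
\]
This is a linear combination, with coefficients bounded on $Y$, of the fixed tests $f_*$, $e^{-q_jt}\ell$ and $e^{-(q_j+q_k)t}$, where $0\le j,k\le n$ and $q_0=0$. It vanishes at $\ell=\psi_y$. Hence $\int_Y\hat{\mathcal I}_y(f_y)\,dy\le C\,\Err_1$. For $0<u\le\lambda_\infty$, the choices $\nu=\psi_y\pm u$ give $|\ell-\psi_y|\le u/2+f_y/u$. Optimizing in $u$ and using $\Err_1\le1$, we get
\begin{equation}\label{eq:test2}
\int_Y\hat{\mathcal I}_y(|\ell-\psi_y|)\,dy\le C\sqrt{\Err_1}.
\end{equation}

Finally, let $D_t=\int_0^t|a(u,S_u^\circ)-\psi_y(u)|\,du$. Before $T_1$, the chain is the silent chain killed at rate $a$. Since $\int_0^ta(u,S^\circ_u)\,du\le MT+D_t$,
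\[
\hat{\mathcal I}_y(|\ell-\psi_y|)\ge e^{-MT}\,\E\int_0^Te^{-D_t}dD_t\ge\tfrac12e^{-MT}\,\mathfrak d(y).
\]
The lemma follows from \eqref{eq:test1} and \eqref{eq:test2}.
\end{proof}

\subsection{Time keeping by a finite chain}

\begin{lemma}\label{lem:clock}
Let $\mathsf T$ be the exit time of a homogeneous discrete time Markov chain from a finite set $G$. If $\PP(t\le\mathsf T\le t+b)\ge19/20$, then $t\le|G|+2b\sqrt{|G|}$.
\end{lemma}

\begin{proof}
Remove from $G$ the states from which exit is impossible. This changes $\mathsf T$ only on $\{\mathsf T=\infty\}$, so we may assume $\mathsf T<\infty$ almost surely. We may also assume $t>|G|\ge1$.

Let $s_1$ be the initial state, and let $s_{i+1}$ be the state that follows the last visit to $s_i$ before exit. This produces distinct states $s_1,\dots,s_k\in G$, and $\mathsf T=k+\sum_iL_i$, where $L_i$ is the length of the loop erased at $s_i$. The probability of a path is the product of the weights of these loops and of the remaining steps. Given $(s_1,\dots,s_k)$, the loops are therefore independent. The $i$th loop consists of a geometric number $n_i\ge0$ of independent excursions from $s_i$ inside $G\setminus\{s_1,\dots,s_{i-1}\}$.

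For each $i$, keep the same infinite sequence of excursions and replace $n_i$ by an independent copy $n_i'$. This gives $\mathsf T'$ with the law of $\mathsf T$, and
\[
\mathsf T-\mathsf T'=\sum_i\epsilon_iD_i .
\]
Here $D_i$ is the total length of $|n_i-n_i'|$ excursions, and the $\epsilon_i$ are independent fair signs, independent of the $D_i$. If $\PP(n_i\ge j)=p^j$, then
\[
\PP(|n_i-n_i'|\ge j)=\frac{2p^j}{1+p}\ge p^j,\qquad j\ge1 .
\]
So $\sum_iD_i$ stochastically dominates $\sum_iL_i$, and $\sum_iD_i\ge t-|G|$ with probability at least $19/20$.

Given the $D_i$, the fourth moment of $\sum_i\epsilon_iD_i$ is at most $3(\sum_iD_i^2)^2$. By the Paley--Zygmund inequality, with conditional probability at least $3/16$,
\[
|\mathsf T-\mathsf T'|\ge\frac12\Big(\sum_iD_i^2\Big)^{1/2}\ge\frac{\sum_iD_i}{2\sqrt{|G|}} .
\]
Thus $|\mathsf T-\mathsf T'|\ge(t-|G|)/(2\sqrt{|G|})$ with probability at least $57/320>1/10$. The hypothesis gives $\PP(|\mathsf T-\mathsf T'|>b)\le1/10$, and the claim follows.
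\end{proof}

Fix $\bar T>0$ and a compact set $Y_0\subset(0,\infty)^n$. Consider a chain $S^\circ$ on $E$ that moves at ticks, and a bounded Borel function $f(t,s)$. We say that $y$ is \emph{tracked within $\delta$} if, for some starting state $s$,
\[
\E_s\int_0^{\bar T}|f(t,S_t^\circ)-\psi_y(t)|\,dt\le\delta .
\]

\begin{proposition}\label{prop:track}
The set of points of $Y_0$ tracked within $\delta$ has Lebesgue measure at most $C|E|\delta^n$. If the chain and $f$ do not depend on time, $\delta$ is small and $\Delta\le\delta^2$, then it has measure at most $C|E|\delta^{n+1}$. The constants may depend on $\bar T$ and $Y_0$.
\end{proposition}

\begin{proof}
The tracked set $Y'\subset Y_0$ is closed. By (H), the functions $d_je^{-q_jt}$ are linearly independent, so
\begin{equation}\label{eq:norm}
|w-w'|\le C\int_0^{\bar T/2}|\psi_w(t)-\psi_{w'}(t)|\,dt,\qquad w,w'\in\R^n .
\end{equation}
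The points tracked from a given state thus form a set of diameter at most $C\delta$. This proves the first claim.

In the homogeneous case, define
\[
\mathcal E(s,w)=\E_s\int_0^{\bar T/2}|f(S_t^\circ)-\psi_w(t)|\,dt,\qquad B_s=\{w:\mathcal E(s,w)\le20\delta\}.
\]
By \eqref{eq:norm}, $B_s$ has diameter at most $C\delta$. Say that $s$ \emph{serves $y$ at date} $t\in[0,\bar T/2]$ if $e^{-qt}y\in B_s$.

\smallskip\noindent\textbf{Step 1: each $y\in Y'$ is served by at least $c\delta^{-2}$ states.} Start from a state that tracks $y$, and let $D=\int_0^{\bar T}|f(S^\circ_t)-\psi_y(t)|\,dt$. Since $\psi_y(t+u)=\psi_{e^{-qt}y}(u)$, the Markov property gives
\[
\mathcal E(S^\circ_{k\Delta},e^{-qk\Delta}y)\le\E[D\mid S^\circ_0,\dots,S^\circ_{k\Delta}],\qquad k\Delta\le\bar T/2 .
\]
The right side is a nonnegative martingale with mean at most $\delta$. By Doob's inequality, with probability at least $19/20$, the state $S^\circ_{k\Delta}$ serves $y$ at date $k\Delta$ for all these $k$.

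The first coordinate of $e^{-qt}y$ decreases at a speed bounded below. So two dates at which one state serves $y$ differ by at most $C_2\delta$, for a constant $C_2$. Let $G$ be the set of states that serve $y$ at some date in $[0,\bar T/4]$. On the event above, the chain first leaves $G$ at a time between $\bar T/4$ and $\bar T/4+C_2\delta+\Delta$, which is less than $\bar T/2$ for small $\delta$. Lemma \ref{lem:clock} gives
\[
\bar T/4\le|G|\Delta+2(C_2\delta+\Delta)\sqrt{|G|}.
\]
Since $\Delta\le\delta^2$, this forces $|G|\ge c\delta^{-2}$.

\smallskip\noindent\textbf{Step 2: counting.} The points of $Y_0$ served by $s$ lie in the tube $\bigcup_{t\le\bar T/2}e^{qt}B_s$. They are covered by $C/\delta$ balls of radius $C\delta$, and so have measure at most $C\delta^{n-1}$. Integrating the number of serving states over $Y'$ gives $c\delta^{-2}\,\mathrm{Leb}(Y')\le C|E|\delta^{n-1}$.
\end{proof}

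\subsection{The number of memory states}

\begin{theorem}[Minimal number of memory states]\label{thm:main}
Assume \textbf{(H)}, and fix one of the following classes, with its exponent:
\[
\text{all chains: }\gamma=n;\qquad\text{homogeneous chains: }\gamma=n+1;\qquad\text{splitting chains: }\gamma=2n .
\]
For $p\in\{1,\infty\}$, let $\mathcal N_p(\varepsilon,\Delta)$ be the least number of states of a chain in this class with step $\Delta$ and $\Err_p\le\varepsilon$. There are $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\Delta\le\varepsilon^2$,
\begin{align*}
c\,\varepsilon^{-\gamma}&\le\mathcal N_\infty(\varepsilon,\Delta)\le\varepsilon^{-\gamma}\log^C(1/\varepsilon),\\
c\,\varepsilon^{-\gamma/2}&\le\mathcal N_1(\varepsilon,\Delta)\le\varepsilon^{-\gamma/2}\log^C(1/\varepsilon).
\end{align*}
\end{theorem}

\begin{proof}
\textbf{Step 1: upper bounds.} Apply Lemma \ref{lem:construct} and Proposition \ref{prop:upper} with $\delta=c\varepsilon$ if $p=\infty$, and with $\delta=c\sqrt\varepsilon$ if $p=1$. In both cases $\Delta\le\delta^{3/2}$ for small $\varepsilon$.

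\smallskip\noindent\textbf{Step 2: lower bounds for the first two classes.} Suppose that $\Err_p\le\varepsilon$. Now put $\delta=C\varepsilon$ if $p=\infty$ and $\delta=C\sqrt\varepsilon$ if $p=1$, with $C\ge1$ large. Then $\Delta\le\delta^2$, and we must show that $|E|\ge c\delta^{-\gamma}$. By Lemma \ref{lem:test} and Markov's inequality, $Y'=\{y\in Y:\mathfrak d(y)\le\delta\}$ has measure at least $1/2$. Each of its points is tracked within $(1+MT)\delta$ by the silent chain, with $f=a\wedge M$ and $\bar T=T$. Proposition \ref{prop:track} gives both bounds.

\smallskip\noindent\textbf{Step 3: lower bound for splitting chains.} Let $y\in Y'$ and $D=\int_0^T|a(S^\circ_t)-\psi_y(t)|\,dt$. Choose a starting state $s$ with $\E_s[1\wedge D]\le\delta$. The coordinates $S^{\circ,j}$ are independent and nonincreasing, and $\E_sS_t^{\circ,j}=s_je^{-q_j\underline t}$. In particular, with probability at least $e^{-q_jT}/2$, coordinate $j$ stays above $s_je^{-q_jT}/2$ throughout $[0,T]$. If $s_j$ exceeded a suitable constant, this would force $D\ge1$, which is impossible for small $\delta$.

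Hence $s$ and $D$ are bounded by a constant, and $\E_sD\le C\delta$. Jensen's inequality and \eqref{eq:norm} give $|s-y|\le C\delta$. By independence and conditional Jensen,
\[
d_j\,\E_s\big|S_t^{\circ,j}-\E_sS_t^{\circ,j}\big|\le\E_s\big|a(S^\circ_t)-\E_sa(S^\circ_t)\big|\le2\,\E_s\big|a(S^\circ_t)-\psi_y(t)\big| .
\]
So the homogeneous chain $S^{\circ,j}$ on $G_j$, with $f(x)=\lambda_\infty+d_jx$, tracks $y_j$ within $C\delta$ in the model with the single exponential $d_je^{-q_jt}$. As this holds for every $y\in Y'$, it tracks a subset of $[1,2]$ of measure at least $1/2$. Proposition \ref{prop:track} in dimension one gives $|G_j|\ge c\delta^{-2}$. Multiplying over $j$ gives $|E|\ge c\delta^{-2n}$.
\end{proof}

\paragraph{Interpretations.} At precision $\delta$, storing a coordinate costs $\delta^{-1}$ states and running a homogeneous clock costs $\delta^{-2}$. A time-dependent chain stores $n$ coordinates. A homogeneous chain needs one clock and $n-1$ coordinates to identify the decay curve. Product splitting runs $n$ separate clocks.

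\medskip
Theorem \ref{thm:main} asks one chain to serve a cube of initial memories. If vector-valued projects are allowed, the first two uniform lower bounds already hold at a single initial memory, because self-excitation spreads the memory over $\R^n$.

\begin{proposition}[A single initial memory]
Assume also that $\mathrm m(\varrho>0)>0$. Allow $X$ in Definition \ref{def:problem} to take values in $\R^{1+n}$, with injections in the first coordinate. Fix $y\in Y$, and let $\varepsilon$ be small and $\Delta\le\varepsilon^2$. If $|\hat V(y)-V(y)|\le\varepsilon$ for all these problems, then $|E|\ge c\varepsilon^{-n}$. If the chain is homogeneous, then $|E|\ge c\varepsilon^{-(n+1)}$. The constants may depend on $y$.
\end{proposition}

\begin{proof}
The process $X=(N+\xi,\varsigma^y)$ solves a linear equation. Up to $T_{n+1}$, the intensity $\lambda^y$ is a function of $X_-$ bounded by a constant $M'$. Repeat the proof of \eqref{eq:test1} with this function as premium, charging costs while $N+\xi<n+1$. We find that
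\[
D=\int_0^{T\wedge T_{n+1}}|\hat\lambda_t-\lambda^y_t|\,dt
\]
has mean at most $C\varepsilon$ under the law of the chain. Let $\PP$ be the law with the same transitions and intensity $\lambda^y$. Apply Lemma \ref{lem:compare} to $\hat\lambda$ and the intensity equal to $\lambda^y$ up to $T_{n+1}$ and to $\hat\lambda$ afterwards. As $D$ depends only on the history up to $T_{n+1}$, this gives $\E^\PP[1\wedge D]\le C\varepsilon$.

Let $\Omega_0$ be the event that there are exactly $n$ attacks, all before $T/3$ and all with $\varrho(z_i)>0$. Then $\PP(\Omega_0)>0$. Let $t_0\le T/2$ be the first tick after $T/3$. On $\Omega_0$,
\[
e^{qt_0}\varsigma^y_{t_0}=y+\sum_{i=1}^n\varrho(z_i)e^{qT_i}\one .
\]
The Jacobian of the right side in $(T_1,\dots,T_n)$ is $\det(\varrho(z_i)q_je^{q_jT_i})$. It does not vanish, since a nontrivial combination of $n$ real exponentials has at most $n-1$ zeros. Given $\Omega_0$, the right side therefore has an absolutely continuous law, which does not depend on the chain.

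Given the attacks, on $\Omega_0$ the chain evolves after $t_0$ as the silent chain. By Markov's inequality, with probability at least $1/2$ given $\Omega_0$, the point $\varsigma^y_{t_0}$ is tracked within $C\varepsilon$ by this chain shifted by $t_0$, with $f=a\wedge M'$ and $\bar T=T/2$. These points lie in a fixed compact subset of $(0,\infty)^n$. By absolute continuity, the tracked set has measure at least $c$, and Proposition \ref{prop:track} concludes.
\end{proof}

\section{Application to a power plant under cyber risk: the Hawkes-driven Ornstein--Uhlenbeck model}\label{sec:app}

The example in \cite[Section 5]{AM} has the form
\[
dX_t=(\alpha-\beta X_t)\,dt+\sigma\,dW_t+d\xi_t-dN_t ,
\]
with one exponential, a put reward at early exit and a power reward at maturity. Evaluate each reward at $x$ clipped to a compact interval on which it is defined. After scaling, this is a problem in the sense of Definition \ref{def:problem}, with $y=\lambda_0-\lambda_\infty$. For this problem, and any other fixed problem, the smaller order of the mean error is also attained at almost every initial memory.

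\begin{corollary}
Assume \textbf{(H)} and fix a problem. Let $\hat V^h$ be its value for the splitting chain on uniform grids of mesh $h$ covering $[0,C_0\log(1/h)]$, with step $\Delta\le h$. For almost every $y\in Y$,
\[
\hat V^h(y)-V(y)=O\big(h\log^2(1/h)\big)\qquad\text{as }h\to0 ,
\]
where the implied constant may depend on $y$ and on the problem.
\end{corollary}

\begin{proof}
In Theorem \ref{thm:noise}, let $R$ be constant and equal to $\pm\eta$, according to a fair signal at time $0$. Conditioning on this signal and using the lower bound gives
\[
V(y+\eta)+V(y-\eta)-2V(y)\ge-C|\eta|^2
\]
for small $\eta$. Since $V$ is continuous, $V+C|\cdot|^2$ is convex on $Y$. By Alexandrov's theorem, a convex function has a second-order expansion at almost every point. At such a point, $\DD_\delta V(y)=O(\delta^2)$. By Lemma \ref{lem:construct}, inequality \eqref{eq:sandwich} holds with $\delta=C\sqrt h\log(1/h)$, and the result follows.
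\end{proof}

With one exponential, no homogeneous chain improves on the worst-case exponents of product splitting. Suppose instead that attacks have both a short-lived and a long-lived effect, so that $n=2$. Up to logarithms, a uniform error $\varepsilon$ over all problems then requires $\varepsilon^{-4}$ memory states with product splitting. The shared clock of Lemma \ref{lem:construct} needs $\varepsilon^{-3}$ states, and the moving grid needs $\varepsilon^{-2}$.

\end{document}
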